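# The Matrix-Vector Complexity of the Max-Cut SDP with Diagonally Dominant Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many matrix-vector multiplications with the cost matrix are needed to find a feasible point of relative error $\epsilon$ for the $n\times n$ Max-Cut semidefinite program (SDP), when the cost is diagonally dominant with positive diagonal. The Frank-Wolfe method of Pham, Griggs and Saunderson uses $O(n\log(n)\epsilon^{-3/2})$ multiplications. We show that the optimal exponent is $6/5$. For small $\epsilon$ and $n\ge\epsilon^{-12/5}$, every randomized algorithm that outputs such a point explicitly needs $\Omega(\epsilon^{-6/5})$ multiplications. Up to a factor $\log^{1/5}(1/\epsilon)$, this holds even for Laplacians of weighted graphs. Conversely, $O(\epsilon^{-6/5}\log^6(n/\epsilon))$ multiplications suffice for every $n$. Both bounds assume exact arithmetic and count only multiplications with the cost matrix.

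## 1. Introduction

Many methods for large semidefinite programs use the cost matrix only through its diagonal and its products with vectors. The number of these products is a natural measure of their efficiency. It is also a measure for which one can prove lower bounds against all algorithms.

**The Max-Cut SDP** We consider the relaxation of Goemans & Williamson (1995) with diagonally dominant costs, a class that includes graph Laplacians. Pham et al. (2023) apply the Frank-Wolfe method to a smoothed version of a formulation due to Nesterov (2011). They reach relative error $\epsilon$ with $O(n/\epsilon)$ eigenvalue computations, each using $O(\log(n)\epsilon^{-1/2})$ products.

Methods based on matrix exponentials remove the factor $n$ but depend more strongly on $\epsilon$. Improving on Arora & Kale (2016), Lee & Padmanabhan (2020) use $\tilde O(\epsilon^{-7/2})$ products. Related work includes the rank-one sketch of Carmon et al. (2019), which solves feasibility problems of bounded width with $\tilde O(\epsilon^{-5/2})$ products, and the dual ascent method of Cai & Lindsey (2025).

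Lower bounds for adaptive algorithms are known for eigenvector problems (Simchowitz et al., 2018), linear regression (Braverman et al., 2020) and low-rank approximation (Zhang et al., 2026). The dense random matrices used in this line of work are far from diagonally dominant. For the SDP itself, restricting to rank $r$ can cost relative error of order $1/r$ (Briët et al., 2010), but this does not by itself bound the number of products. We are not aware of earlier matching bounds for diagonally dominant costs.

### 1.1. Our Contributions

Call $C$ *dominant* if it is symmetric and diagonally dominant with positive diagonal. A *query* is a product $v\mapsto Cv$. Our first result limits how far the guarantee of Pham et al. can be improved by any method.

**Theorem 1.1.** *There are absolute constants $c,\epsilon_0>0$ such that the following holds for $\epsilon\le\epsilon_0$ and $n\ge\epsilon^{-12/5}$. Suppose a randomized algorithm is given $\operatorname{diag}(C)$, makes at most $N$ queries, and with probability at least $1/2$ outputs a feasible matrix of relative error at most $\epsilon$.*

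- *If it does so for every dominant $n\times n$ cost, then $N\ge c\,\epsilon^{-6/5}$.*
- *If it does so for every Laplacian of a connected, positively weighted graph on $n$ vertices, then $N\ge c\,\epsilon^{-6/5}\log^{-1/5}(1/\epsilon)$.*

Our second result attains this limit up to logarithmic factors.

**Theorem 1.2.** *Let $n\ge2$ and $0<\epsilon\le1/2$. There is a randomized algorithm that makes $O(\epsilon^{-6/5}\log^6(n/\epsilon))$ queries to a dominant cost $C$ and, with probability at least $0.9$, outputs primal and dual feasible points with duality gap at most $\epsilon\operatorname{tr}(C)$. In particular, the primal point has relative error at most $\epsilon$.*

For the lower bound (Section 3), we hide a singular $b\times b$ Wishart matrix in the weights of a complete bipartite graph. A triangle attached to each edge penalizes solutions of low rank. At accuracy about $b^{-5/6}$, a solution must expose a constant fraction of the kernel, and this takes $\Omega(b)$ queries.

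The algorithm has two stages. It first learns the cost to a coarse accuracy $\delta$ using $\tilde O(\delta^{-2})$ queries (Section 5). With this approximation as a preconditioner, it then solves the SDP using $\tilde O(\epsilon^{-1}(\delta/\epsilon)^{1/2})$ queries (Section 4). The two terms balance at $\delta=\epsilon^{3/5}$. The algorithm works with dense matrices between queries, so we claim no improvement in running time or storage.

## 2. Preliminaries

### 2.1. Notation and Terminology

We write $\operatorname{diag}^\star(z)$ for the diagonal matrix with diagonal $z$. We abbreviate it to $Z$, and use $Y$ and $D$ in the same way for vectors $y$ and $d$. For $z\ge0$, let $|z|=\sum_iz_i$. The symbol $\circ$ denotes the entry-wise product, $\|\cdot\|$ the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm.

The Max-Cut SDP and its dual are
$$F_C^*=\max\{\langle C,X\rangle: X\succeq0,\ \operatorname{diag}(X)=\mathbf 1\}=\min\{\langle\mathbf 1,z\rangle: Z\succeq C\}.$$
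A feasible $X$ has *relative error* at most $\epsilon$ if $\langle C,X\rangle\ge(1-\epsilon)F_C^*$. A dominant $C$ satisfies $0\preceq C\preceq2\operatorname{diag}^\star(\operatorname{diag}(C))$, so
$$\operatorname{tr}(C)\le F_C^*\le2\operatorname{tr}(C).\tag{1}$$

**Query model** Queries may be adaptive, answers are exact, and all other computation is free. The output is *explicit*: it is a function of the given data, the answers and the algorithm's random choices. The method of Pham et al., started from an output of its linear maximization oracle, is of this kind.

### 2.2. Preconditioned Convex Minimization

The following is the linear convergence bound for accelerated proximal gradient (Beck, 2017, Theorem 10.42), applied in the inner product defined by $\hat S$.

**Lemma 2.1.** *Let $0\prec S\preceq\hat S\preceq\kappa S$, and let $\psi:\mathbb R^n\to\mathbb R$ be convex. Suppose that $\hat S$, $\kappa$, $\psi$ and a vector $a$ are known, and put $f(u)=\frac12u^TSu-\langle a,u\rangle+\psi(u)$. With $t$ products with $S$ one can find $u_t$ such that*
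$$f(u_t)-\min f\le2(1-\kappa^{-1/2})^t\,(f(0)-\min f).$$

If moreover $S\succeq\eta I$ and $\psi\ge0=\psi(0)$, then $f(0)-\min f\le\|a\|^2/(2\eta)$. By strong convexity, the minimizer $u^*$ then satisfies
$$\|u_t-u^*\|\le\sqrt2\,(1-\kappa^{-1/2})^{t/2}\|a\|/\eta.\tag{2}$$

## 3. A Hard Family of Graphs

In this section we prove Theorem 1.1. The three lemmas are proved in Appendix A.

### 3.1. Construction

Let $b$ be a large integer. Put $M=1$ in the dominant case and $M=4\sqrt{\log b}$ in the Laplacian case, and let
$$k=\lceil10M^{1/3}b^{5/6}\rceil.$$
Let $G\in\mathbb R^{b\times(b-k)}$ have independent standard Gaussian entries. Set $W=GG^T/b$, and let $\Pi$ be the orthogonal projector onto its $k$-dimensional kernel.

The graph has *main vertices* $i$ and $j'$, and *tips* $t_{ij}$, for $1\le i,j\le b$. Its edge weights are
$$w(i,j')=M+\sqrt b\,(5I-W)_{ij},\qquad w(i,t_{ij})=w(j',t_{ij})=\sqrt2M.$$
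The off-diagonal entries of $C$ are the negatives of these weights. In the Laplacian case, the diagonal holds the weighted degrees. In the dominant case, it equals $8b$ at main vertices and $3$ at tips.

This uses $b^2+2b$ vertices. For larger $n$, split one tip into copies that share its edge weights and diagonal entry equally. None of the calculations below changes.

**Lemma 3.1.** *With probability $1-o(1)$ as $b\to\infty$, all of the following hold.*

1. $\frac{k^2}{16b^2}(I-\Pi)\preceq W\preceq5I$.
2. $|b\Pi_{ii}/k-1|\le b^{-1/4}$ *for every $i$.*
3. *$C$ is dominant and $\operatorname{tr}(C)\le20Mb^2$. In the Laplacian case, all edge weights are positive.*

### 3.2. Finding the Kernel

A near-optimal point determines a small subspace that captures much of $\ker W$.

**Lemma 3.2.** *Assume the conclusions of Lemma 3.1, and let $X$ be feasible with relative error at most $1/k$. Let $Q$ project onto the span of the top $4k$ right singular vectors of the block $(X_{ij'})_{i,j\le b}$. Then $\operatorname{tr}(\Pi Q)\ge k/2880$.*

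On the other hand, adaptive queries capture the kernel about as slowly as random ones. The proof uses the Wishart conditioning argument of Braverman et al. (2020). The kernel mass inside the query span is also tracked by Zhang et al. (2026), for low-rank approximation.

**Lemma 3.3.** *If $Q_t$ projects onto the span of $t<b$ adaptive queries to $W$, then $\mathbb E\operatorname{tr}(\Pi Q_t)\le tk/(b-t)$.*

*Proof of Theorem 1.1.* Choose the largest $b$ for which $k\le1/\epsilon$. Then $b=\Theta(\epsilon^{-6/5}M^{-2/5})$ and $b^2+2b\le\epsilon^{-12/5}\le n$.

We simulate the algorithm using queries to $W$. The single query $W\mathbf 1$ determines $\operatorname{diag}(C)$. After that, each query to $C$ costs two queries to $W$. We stop the simulation after $N$ queries to $C$, even if $C$ is not a valid input. Finally, we query the $4k$ singular vectors of Lemma 3.2. The total is at most $t=2N+1+4k$.

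If $t<b$, the three lemmas give
$$\Big(\frac12-o(1)\Big)\frac{k}{2880}\le\mathbb E\operatorname{tr}(\Pi Q_t)\le\frac{tk}{b-t}.$$
So $t=\Omega(b)$ in all cases. Since $k=o(b)$, it follows that $N=\Omega(b)$. ∎

## 4. Solving the SDP with an Approximate Cost

We now show that a known approximation of the cost reduces the number of queries. Proofs not given here are in Appendix B.

**Theorem 4.1.** *Let $B\succeq0$ be accessed by queries. Suppose we know a bound $\lambda\ge\|B\|$, a symmetric matrix $\hat B$ and a number $\delta\in(0,1]$ such that*
$$-\delta Z\preceq B-\hat B\preceq\delta Z\quad\text{whenever }Z\succeq B\text{ is diagonal}.\tag{3}$$
*Let $\epsilon,\zeta\in(0,1/2]$ and $\ell=\log(n/(\epsilon\zeta))$. With $O(\epsilon^{-1}(1+\delta/\epsilon)^{1/2}\ell^5)$ queries, one can find a vector $z>0$ and a matrix $V$, with unit rows and $O(\ell^3/\epsilon)$ columns, such that with probability at least $1-\zeta$,*
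$$Z\succeq B\qquad\text{and}\qquad\langle B,VV^T\rangle\ge(1-\epsilon)|z|-\zeta\lambda.$$

Condition (3) always holds for $\hat B=0$ and $\delta=1$.

By scaling, we assume $\lambda=1$. Without trying to optimize constants, we fix
$$r=10^6,\qquad L=600r,\qquad\eta=\frac{\epsilon}{12L},\qquad\beta=\frac1{1+\eta/2}.$$
Let $T=O(\ell/\epsilon)$ be the least integer with $4n\beta^T\le\zeta$. Let $q$ be the least odd integer that is at least $\max\{3,\log_2n\}$. Finally, $c_1$, $c_2$ and $c_3$ denote sufficiently large absolute constants, chosen in this order.

### 4.1. Shrinking and Raising the Dual Point

We say that $z>0$ has *margin* $\theta$ if $B\preceq(1-\theta)Z$. Each round of Algorithm 1 shrinks $z$, which uses up some margin. It then restores the margin by steps of the following kind.

**Definition 4.2.** For $U\in\mathbb R^{n\times r}$, put $x=\operatorname{diag}(UU^T)$ and $z^+=z\circ(\mathbf 1+x)$. We call $U$ *admissible at $z$* if
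$$\langle Z^+-B,UU^T\rangle\le L\eta\,\langle z,x\rangle.$$

Testing admissibility takes $r$ queries. The condition says that the columns of $U$ are, in aggregate, nearly null for the slack matrix *after* the step.

---
**Algorithm 1** Shrink and raise

1. Set $z:=2\cdot\mathbf 1$ and $F:=0\in\mathbb R^{n\times1}$.
2. For $t=1,\dots,T$:
   - Set $z:=z/(1+\eta)$ and $F:=\beta^{1/2}F$.
   - Repeat $\lceil c_3\ell^2\rceil$ times: let $U:=\texttt{PROPOSE}(z)$. If $U$ is admissible, set $z:=z^+$ and $F:=[F\ \ U]$.
3. Form $V$ by normalizing the rows of $BF$, replacing zero rows by arbitrary unit vectors.
4. Return $V$ and the iterate $z$ with the smallest value of $|z|$.
---

The matrix $BF$ is already known from the admissibility tests. Step 3 is the passage to Nesterov's formulation and back (Pham et al., 2023, Lemma 3.6).

**Lemma 4.3.** *As long as all iterates of Algorithm 1 have been dual feasible, they satisfy $|z|\le20n$ and $\min_iz_i\ge2\beta^{2T}$. If all iterates are dual feasible, then the output satisfies $\langle B,VV^T\rangle\ge(1-\epsilon)|z|-\zeta$.*

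### 4.2. Restoring the Margin

For $z$ with margin $\eta$, define
$$S=I-Z^{-1/2}BZ^{-1/2},\qquad R=\eta(S^{-1}-I),\qquad\Phi(z)=\operatorname{tr}(R^q).$$
Potentials of this type are used in spectral sparsification (Allen-Zhu et al., 2015; Lee & Sun, 2015).

We have $\eta I\preceq S\preceq I$ and $0\preceq R\preceq I$, so $\Phi(z)\le n$. If $\Phi(z)\le3^{-q}$, then $S\succeq\frac{3\eta}{1+3\eta}I$, and $z$ has margin $2\eta$.

By (3), the known matrix $\hat S=(1+\delta)I-Z^{-1/2}\hat BZ^{-1/2}$ satisfies
$$S\preceq\hat S\preceq\kappa S,\qquad\kappa=1+2\delta/\eta.$$
Algorithm 2 carries out every multiplication by $S^{-1}$ and every minimization using $\lceil c_2\sqrt\kappa\,\ell\rceil$ steps of Lemma 2.1. It therefore makes $O(\sqrt\kappa\,\ell^2)$ queries.

---
**Algorithm 2** $U=\texttt{PROPOSE}(z)$

1. Draw $\alpha$ uniformly from $\{2^j: j\in\mathbb Z,\ -c_1\ell\le j\le c_1\ell\}$.
2. For $j=1,\dots,r$, draw $h_j\sim\mathcal N(0,I)$ independently, set $g_j:=R^{(q-1)/2}h_j$, and compute
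$$u_j:=\arg\min_u\ \tfrac12u^TSu+\tfrac14\sum_iu_i^4/z_i-\alpha\langle g_j,u\rangle.\tag{4}$$
3. Return $U:=\sqrt3\,Z^{-1/2}[u_1\ \cdots\ u_r]$.
---

A solution of (4) is fitted to a single random vector, whereas $\Phi$ depends on all directions. The next identity connects the two, and explains the factor $\sqrt3$.

**Lemma 4.4.** *Fix $\alpha>0$ and let $g\sim\mathcal N(0,\Sigma)$. Let $u$ solve (4) exactly for $g$, and let $\Theta$ be diagonal with $\Theta_{ii}=u_i^2/z_i$. Then*
$$\mathbb E\,g^T(S+\Theta)^{-1}g=\mathbb E\operatorname{tr}\big(\Sigma(S+3\Theta)^{-1}\big).$$

*Proof.* The optimality condition is $(S+\Theta)u=\alpha g$. By the inverse function theorem, $u$ is a smooth function of $g$, with bounded Jacobian $\alpha(S+3\Theta)^{-1}$. Gaussian integration by parts (Stein, 1981) gives $\mathbb E\langle g,u\rangle=\alpha\,\mathbb E\operatorname{tr}(\Sigma(S+3\Theta)^{-1})$. Divide by $\alpha$. ∎

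**Lemma 4.5.** *Suppose that $z$ has margin $\eta$ and obeys the bounds in Lemma 4.3. Every $U$ satisfies $\Phi(z^+)\le\Phi(z)$. If $\Phi(z)>3^{-q}$, then with probability $\Omega(1/\ell)$ the output of Algorithm 2 is admissible and satisfies $\Phi(z^+)\le\frac34\Phi(z)$.*

*Proof of Theorem 4.1.* The initial point has margin $1/2$. Suppose a round starts with margin $2\eta$. After shrinking, $z$ has margin $\eta$, since $(1-2\eta)(1+\eta)\le1-\eta$. Raising $z$ preserves this margin, so Lemmas 4.3 and 4.5 apply throughout the round.

It takes $O(\ell)$ reductions by the factor $3/4$ to bring $\Phi$ from $n$ down to $3^{-q}$. Until then, each proposal achieves such a reduction with conditional probability $\Omega(1/\ell)$. By a Chernoff bound, the round ends with margin $2\eta$ except with probability $\zeta/T$.

A union bound and Lemma 4.3 give the guarantee. The number of queries is $T\cdot O(\ell^2)\cdot O(\sqrt\kappa\,\ell^2)$. If a failed round makes a later step undefined, the algorithm stops with an arbitrary output. ∎

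## 5. Learning a Diagonally Dominant Cost

Diagonal dominance enters the upper bound through the following lemma, proved in Appendix C. The proof repeatedly finds a test on which the current approximation is wrong, and corrects it by a multiplicative update. This scheme comes from weak regularity and private data release (Frieze & Kannan, 1999; Hardt & Rothblum, 2010; Gupta et al., 2012). Here Theorem 4.1 supplies each test with polylogarithmically many queries.

**Lemma 5.1.** *Let $C$ be dominant and $\delta\in(0,1]$. With $O(\delta^{-2}\log^6(n/\delta))$ queries, one can find a number $s$, a symmetric matrix $\hat C$ and a vector $\mu>0$ such that, with probability at least $0.95$,*
$$2\operatorname{tr}(C)\le s\le6\operatorname{tr}(C),\qquad|\mu|\le s,\qquad\pm(C-\hat C)\preceq\delta\operatorname{diag}^\star(\mu).$$

To obtain condition (3), we shift the diagonal. Pham et al. (2023, Section 4.3) use the same device to control curvature.

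*Proof of Theorem 1.2.* Apply Lemma 5.1 with $\delta=\epsilon^{3/5}$, and rescale so that $s=1$. Then $1/6\le\operatorname{tr}(C)\le1/2$. Put
$$B=C+\operatorname{diag}^\star(\mu),\qquad\hat B=\hat C+\operatorname{diag}^\star(\mu).$$
If $Z\succeq B$, then $z\ge\mu$, so (3) holds. Also $\|B\|\le\operatorname{tr}(B)\le2$, and $F_B^*=F_C^*+|\mu|\le2$ by (1).

Apply Theorem 4.1 with $\lambda=2$, and with both accuracy parameters equal to $\epsilon/30$. Its guarantee implies $|z|\le3$. The points $X=VV^T$ and $z-\mu$ are primal and dual feasible for $C$, with gap
$$|z|-\langle B,X\rangle\le\frac{\epsilon}{30}(|z|+2)\le\frac\epsilon6\le\epsilon\operatorname{tr}(C).$$
The failure probability is at most $0.05+\epsilon/30<0.1$. The query bound follows from $\delta^{-2}=\epsilon^{-1}(\delta/\epsilon)^{1/2}=\epsilon^{-6/5}$. ∎

*Remark 5.2.* Let $C$ be any symmetric matrix whose absolute row sums $d_i>0$ are known. Applying Theorem 1.2 to $C+2D$ gives additive error $\epsilon\sum_{i,j}|C_{ij}|$ with $\tilde O(\epsilon^{-6/5})$ queries. This is the error model of Lee & Padmanabhan (2020).

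*Remark 5.3.* Theorem 1.1 concerns explicit solutions. It does not cover algorithms that only estimate $F_C^*$, or that return a random vector whose covariance they cannot compute. We leave the complexity of those tasks open.

## References

Allen-Zhu, Z., Liao, Z., and Orecchia, L. Spectral sparsification and regret minimization beyond matrix multiplicative updates. In *STOC*, 2015.

Arora, S. and Kale, S. A combinatorial, primal-dual approach to semidefinite programs. *Journal of the ACM*, 63(2), 2016.

Beck, A. *First-Order Methods in Optimization*. SIAM, 2017.

Bekas, C., Kokiopoulou, E., and Saad, Y. An estimator for the diagonal of a matrix. *Applied Numerical Mathematics*, 57, 2007.

Braverman, M., Hazan, E., Simchowitz, M., and Woodworth, B. The gradient complexity of linear regression. In *COLT*, 2020.

Briët, J., de Oliveira Filho, F. M., and Vallentin, F. The positive semidefinite Grothendieck problem with rank constraint. In *ICALP*, 2010.

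Cai, Y. and Lindsey, M. Non-Euclidean dual gradient ascent for entropically regularized linear and semidefinite programming. arXiv:2506.09711, 2025.

Carmon, Y., Duchi, J. C., Sidford, A., and Tian, K. A rank-1 sketch for matrix multiplicative weights. In *COLT*, 2019.

Davidson, K. R. and Szarek, S. J. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, 2001.

Frieze, A. and Kannan, R. Quick approximation to matrices and applications. *Combinatorica*, 19(2), 1999.

Goemans, M. X. and Williamson, D. P. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM*, 42(6), 1995.

Gupta, A., Roth, A., and Ullman, J. Iterative constructions and private data release. In *TCC*, 2012.

Hardt, M. and Rothblum, G. N. A multiplicative weights mechanism for privacy-preserving data analysis. In *FOCS*, 2010.

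Lee, Y. T. and Padmanabhan, S. An $\tilde O(m/\varepsilon^{3.5})$-cost algorithm for semidefinite programs with diagonal constraints. In *COLT*, 2020.

Lee, Y. T. and Sun, H. Constructing linear-sized spectral sparsification in almost-linear time. In *FOCS*, 2015.

Nesterov, Y. Barrier subgradient method. *Mathematical Programming*, 127(1), 2011.

Pham, C. B., Griggs, W., and Saunderson, J. A scalable Frank-Wolfe-based algorithm for the Max-Cut SDP. In *ICML*, 2023.

Simchowitz, M., El Alaoui, A., and Recht, B. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In *STOC*, 2018.

Stein, C. M. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 9(6), 1981.

Zhang, H., Wu, W., Zhang, C., Li, Y., Zheng, C., Fang, C., Li, H., and Lin, Z. Matrix-vector complexity of low-rank approximation. arXiv:2609.35840, 2026.

## A. Additional proofs for Section 3

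*Proof of Lemma 3.1.* With probability at least $1-2e^{-t^2/2}$, all singular values of $G$ lie within $\sqrt{b-k}+t$ of $\sqrt b$ (Davidson & Szarek, 2001, Theorem II.13). Take $t=k/(4\sqrt b)$, which tends to infinity and is $o(\sqrt b)$. Since $\sqrt b-\sqrt{b-k}\ge k/(2\sqrt b)$, item 1 follows.

The kernel of $W$ is a uniformly random subspace. Hence $\Pi_{ii}$ has the law of $\sum_{j\le k}\xi_j^2/\sum_{j\le b}\xi_j^2$, for independent standard Gaussians $\xi_j$. Apply the bound
$$\mathbb P(|\chi_m^2/m-1|>t)\le2e^{-mt^2/8}\qquad(0<t<1)$$
to the numerator and denominator, with $t=b^{-1/4}/3$. Item 2 then fails with probability at most $4b\exp(-k/(72\sqrt b))=o(1)$.

By item 1, each row of $\sqrt b(5I-W)$ has $\ell_1$ norm at most $5b$. In the dominant case, the absolute off-diagonal row sums are therefore at most $(6+\sqrt2)b$ at main vertices and $2\sqrt2$ at tips. So $C$ is dominant, and its trace is $19b^2$.

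In the Laplacian case, all rows of $G$ have squared norm at most $2b$ with probability $1-o(1)$. Given such a row $i$, the variable $\sqrt b\,W_{ij}$ is centered Gaussian with variance at most $2$, for each $j\ne i$. It exceeds $M$ with probability at most $e^{-M^2/4}=b^{-4}$. Since also $W_{ii}\le5$, all weights are positive with probability $1-o(1)$. The trace is twice the total weight, which is at most $8Mb^2+10b^{3/2}\le20Mb^2$. ∎

*Proof of Lemma 3.2.* For feasible $X$, define
$$\mathcal E(X)=\sum_{\text{edges }e}w(e)X_e+2Mb^2+5b^{3/2}.$$
Then $\langle C,X\rangle+2\mathcal E(X)$ does not depend on $X$. Write $X$ as a Gram matrix of unit vectors. Let $V$ and $V'$ have as rows the vectors $v_i$ and $v_j'$ of the main vertices. Put
$$K=-VV'^T,\qquad V_\pm=(V\pm V')/2,$$
so that $\|V_+\|_F^2+\|V_-\|_F^2=b$. The symmetric part of $K$ is $V_-V_-^T-V_+V_+^T$.

**Eliminating the tips** Let $a=\langle v_i,v_j'\rangle$. The two edges at $t_{ij}$ contribute at least $-\sqrt2M\|v_i+v_j'\|=-2M\sqrt{1+a}$, with equality for a suitable tip vector. Define
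$$\pi(a)=a+2-2\sqrt{1+a}=\frac{a^2}{(1+\sqrt{1+a})^2},$$
which lies between $a^2/6$ and $a^2$ on $[-1,1]$. We obtain
$$\mathcal E(X)\ge M\sum_{i,j}\pi(-K_{ij})+\sqrt b\,\Big(\langle10I-W,V_+V_+^T\rangle+\langle W,V_-V_-^T\rangle\Big),\tag{5}$$
with equality for optimal tips. All three terms on the right are nonnegative.

**A good feasible point** Take $v_i=\Pi e_i/\sqrt{\Pi_{ii}}$ and $V'=-V$. By item 2 of Lemma 3.1,
$$\|K\|_F^2\le(2b/k)^2\|\Pi\|_F^2=4b^2/k,\qquad\|V-\sqrt{b/k}\,\Pi\|_F^2\le\sqrt b.$$
Since $W\Pi=0$, the second bound gives $\langle W,VV^T\rangle\le5\sqrt b$. Hence $\min\mathcal E\le4Mb^2/k+5b\le9Mb^2/k$.

**Consequences of near-optimality** By (1), $F_C^*\le40Mb^2$. A point $X$ of relative error at most $1/k$ therefore has $\mathcal E(X)\le30Mb^2/k$. From (5) and item 1 of Lemma 3.1,
$$\|K\|_F^2\le\frac{180b^2}{k},\qquad2\|V_+\|_F^2+\langle I-\Pi,V_-V_-^T\rangle\le\frac{16b^2}{k^2}\cdot\frac{30Mb^{3/2}}{k}\le\frac b2.$$
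The last step uses $k^3\ge1000Mb^{5/2}$. It follows that
$$\langle\Pi,K\rangle\ge b-2\|V_+\|_F^2-\langle I-\Pi,V_-V_-^T\rangle\ge b/2.$$

The singular values of $K$ sum to at most $\|V\|_F\|V'\|_F=b$. Thus $\|K(I-Q)\|\le b/(4k)$, and so $\langle\Pi,K(I-Q)\rangle\le b/4$. We conclude that
$$\frac b4\le\langle\Pi Q,K\rangle\le\operatorname{tr}(\Pi Q)^{1/2}\Big(\frac{180b^2}{k}\Big)^{1/2},$$
which gives the claim. ∎

*Proof of Lemma 3.3.* Condition on the algorithm's random choices. We may assume that the queries $v_1,\dots,v_t$ are orthonormal. In response to $v_j$, reveal both $G^Tv_j$ and $G(G^Tv_j)$, which only gives the algorithm more information.

Let $Q_s'$ project onto the span of $G^Tv_1,\dots,G^Tv_s$, and let $s'\le s$ be its rank. After $s$ queries, the revealed information consists of $Q_sG$ and $GQ_s'$. Each observation is a linear function of $G$ determined by the earlier observations. By induction, the unobserved block
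$$\tilde G=(I-Q_s)G(I-Q_s')$$
is conditionally a standard Gaussian matrix of size $(b-s)\times(b-k-s')$.

Let $\mathcal K$ be the kernel of $\tilde G^T$ within the range of $I-Q_s$. It has dimension at most $k$ almost surely, and its conditional law is invariant under rotations of that range. Its projector $\tilde\Pi$ therefore satisfies $\mathbb E\|\tilde\Pi v_{s+1}\|^2\le k/(b-s)$.

Now let $u$ be a unit vector with $G^Tu=0$. Since $(I-Q_s')G^TQ_s=0$, we have $(I-Q_s)u\in\mathcal K$. Hence
$$\langle u,v_{s+1}\rangle=\langle(I-Q_s)u,v_{s+1}\rangle\le\|\tilde\Pi v_{s+1}\|.$$
Maximizing over $u$ gives $\|\Pi v_{s+1}\|\le\|\tilde\Pi v_{s+1}\|$. Square, take expectations, and sum over $s=0,\dots,t-1$. ∎

## B. Additional proofs for Section 4

### B.1. Proof of Lemma 4.3

Only shrinking decreases $z$, so $z_i\ge2(1+\eta)^{-T}\ge2\beta^{2T}$.

For the other claims, fix any $y>0$ and put $\gamma=2L\eta=\epsilon/6$. Define
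$$\varphi_i(s)=\frac{s-y_i}{s+y_i},\qquad\Psi(z)=\sum_i\int_{y_i}^{z_i}\varphi_i(s)\,ds,$$
$$\Gamma(z)=\Psi(z)-\gamma|z|,\qquad\Lambda=BY^{-1}B-B.$$
Each $\varphi_i$ is increasing, takes values in $(-1,1)$, and is at least $1/3$ for $s\ge2y_i$. So $\Psi$ is convex, and
$$\tfrac13(|z|-2|y|)_+\le\Psi(z)\le\sum_i\frac{(z_i-y_i)^2}{z_i+y_i}\le|z|+|y|.\tag{6}$$
Since $\gamma\le1/6$, this gives
$$\Gamma(z)\ge\tfrac16(|z|-2|y|)_+-2\gamma|y|.\tag{7}$$

**Raising** Let $U$ be admissible at a dual feasible $z$. Put $H=Z^+-B$ and $\Delta=Z^+-Y$, so that $0\preceq H\preceq Z^+$. For any vectors $u$ and $h$,
$$\begin{aligned}u^T\Lambda u&\ge2(u+h)^TBu-(u+h)^TY(u+h)-u^TBu\\&=u^T\Delta u+2h^T\Delta u-h^TYh-u^THu-2h^THu\\&\ge u^T\Delta u+2h^T\Delta u-h^T(Y+Z^+)h-2u^THu.\end{aligned}$$
Choose $h_i=\varphi_i(z_i^+)u_i$. The first three terms in the last line then sum to $2\sum_iz_i^+\varphi_i(z_i^+)u_i^2$. Summing over the columns of $U$ gives
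$$\sum_iz_i^+x_i\varphi_i(z_i^+)\le\tfrac12\langle\Lambda,UU^T\rangle+\langle H,UU^T\rangle.$$
Also $\sum_iz_ix_i^2=\langle Z^+-Z,UU^T\rangle\le\langle H,UU^T\rangle$, because $Z\succeq B$. Using convexity and $z_ix_i=z_i^+x_i-z_ix_i^2$, we get
$$\Psi(z^+)-\Psi(z)\le\sum_iz_ix_i\varphi_i(z_i^+)\le\tfrac12\langle\Lambda,UU^T\rangle+2\langle H,UU^T\rangle.$$
By admissibility, the last term is at most $\gamma(|z^+|-|z|)$. Therefore
$$\Gamma(z^+)\le\Gamma(z)+\tfrac12\langle\Lambda,UU^T\rangle.\tag{8}$$

**Shrinking** Let $z^-=z/(1+\eta)$. We have the identity $2s\varphi_i(s)=(s-y_i)+(s-y_i)^2/(s+y_i)$. With convexity and (6), it gives
$$\Psi(z)\ge\Psi(z^-)+\eta\sum_iz_i^-\varphi_i(z_i^-)\ge\beta^{-1}\Psi(z^-)+\tfrac\eta2(|z^-|-|y|).$$
Subtracting $\gamma|z|=\gamma(1+\eta)|z^-|$ yields
$$\Gamma(z)\ge\beta^{-1}\Gamma(z^-)+\tfrac\eta2\big((1-\gamma)|z^-|-|y|\big).$$
Let $m\ge0$ be any lower bound on $|z|$ over the iterates so far, and put $a=(1-\gamma)m-|y|$. Then $\Gamma(z^-)+a\le\beta(\Gamma(z)+a)$. Together with (8), this shows that at any moment after $t$ shrinking steps,
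$$\Gamma(z)+a\le\beta^t\big(\Gamma(2\cdot\mathbf 1)+a\big)+\tfrac12\langle\Lambda,FF^T\rangle.\tag{9}$$
This holds for every $y>0$, so $y$ may depend on the run.

**Size of the iterates** Take $y=2\cdot\mathbf 1$ and $m=0$. Then $\Lambda=B^2/2-B\preceq0$, and the right side of (9) is negative. So $\Gamma(z)\le|y|$, and (7) gives $|z|\le10|y|=20n$.

**Quality of the output** Now let $m\le2n$ be the least value of $|z|$ over the whole run. By (6), $\Gamma(2\cdot\mathbf 1)+a\le4n$. If $\langle\Lambda,FF^T\rangle\le0$, then (7) and (9) give $(1-\gamma)m\le(1+2\gamma)|y|+\zeta$. In that case
$$|y|\ge(1-\epsilon)m-\zeta.\tag{10}$$

Let $\rho_i$ be the norm of row $i$ of $BF$, and let $\sigma=\langle B,FF^T\rangle$. Then $\langle\Lambda,FF^T\rangle=\sum_i\rho_i^2/y_i-\sigma$.

If $\sigma=0$, then $\rho=0$ and (10) holds for all $y>0$. Its right side is then nonpositive, and the claim is immediate.

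Otherwise, apply (10) to $y=(|\rho|/\sigma)\rho+\theta\mathbf 1$ and let $\theta\downarrow0$. This gives $|\rho|^2/\sigma\ge(1-\epsilon)m-\zeta$. Finally, the Cauchy-Schwarz inequality gives $|\rho|^2=\langle V,BF\rangle^2\le\sigma\langle B,VV^T\rangle$. ∎

### B.2. Proof of Lemma 4.5

Write $\tau=\Phi(z)$, $A=I-S$ and $\Sigma=R^{q-1}$.

**Effect of a step** We have $\Phi(z)=\operatorname{tr}[(\eta B(Z-B)^{-1})^q]$. Hence $\Phi(z^+)=\operatorname{tr}(R_x^q)$, where
$$R_x=\eta A^{1/2}(S+\operatorname{diag}^\star(x))^{-1}A^{1/2}\preceq R.$$
Let $v$ be a unit eigenvector of $R_x$ with eigenvalue $\nu$. Jensen's inequality gives $v^T\Sigma v\ge(v^TRv)^{q-1}\ge\nu^{q-1}$. Summing over an eigenbasis, with weights $\nu$, shows that
$$\Phi(z^+)\le\operatorname{tr}(\Sigma R_x)\le\tau.$$
This is the first claim. Since $A$ commutes with $\Sigma$ and $0\preceq A\preceq I$, we also obtain
$$\Phi(z^+)\le\eta\operatorname{tr}\big(\Sigma(S+\operatorname{diag}^\star(x))^{-1}\big).\tag{11}$$

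From now on, assume $\tau>3^{-q}$. By Hölder's inequality, $\operatorname{tr}(\Sigma)\le n^{1/q}\tau^{1-1/q}\le6\tau$. So $g\sim\mathcal N(0,\Sigma)$ satisfies
$$\mathbb E\|g\|^2\le6\tau,\qquad\mathbb E\|g\|^4\le108\tau^2.\tag{12}$$
We first analyze Algorithm 2 with exact solves.

**A good value of $\alpha$** In the notation of Lemma 4.4, set
$$\Xi=\frac\eta\alpha\langle g,u\rangle=\eta\,g^T(S+\Theta)^{-1}g,\qquad\phi(\alpha)=\mathbb E\,\Xi.$$
Then $0\le\Xi\le\|g\|^2$. The derivative of $\langle g,u\rangle$ with respect to $\alpha$ is $g^T(S+3\Theta)^{-1}g\ge0$. Hence $\phi(2\alpha)\ge\phi(\alpha)/2$.

For small $\alpha$, we use $\|u\|\le\alpha\|g\|/\eta$ and $(S+\Theta)^{-1}\succeq S^{-1}-S^{-1}\Theta S^{-1}$. Since $\eta S^{-1}\succeq R$, these give
$$\phi(\alpha)\ge\tau-\frac{108\tau^2\alpha^2}{\eta^3\min_iz_i}.$$
For large $\alpha$, we use $\|u\|^4/|z|\le\sum_iu_i^4/z_i\le\alpha\|g\|\|u\|$. This gives
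$$\phi(\alpha)\le(6\tau)^{2/3}(|z|/\alpha^2)^{1/3}.$$

The numbers $\tau$, $\eta$, $\min_iz_i$ and $|z|$ all lie between $e^{-O(\ell)}$ and $e^{O(\ell)}$. For $c_1$ large enough, $\phi$ therefore exceeds $\tau/4$ at the smallest grid point, and is at most $\tau/4$ at the largest. The first grid point with $\phi\le\tau/4$ satisfies
$$\tau/8\le\phi(\alpha)\le\tau/4.$$
It is drawn with probability $\Omega(1/\ell)$. Condition on this draw.

**A good event** Let $\Theta_j$ and $\Xi_j$ correspond to $g_j$. Consider the conditions
$$\eta\operatorname{tr}\big(\Sigma(S+3\Theta_1)^{-1}\big)\le\frac\tau2,\qquad\sum_j\Xi_j\ge\frac{r\tau}{16},$$
$$\sum_j\|g_j\|^2\le12r\tau,\qquad\sum_j\|h_j\|^2\le10rn.$$
The first fails with probability at most $1/2$, by Lemma 4.4 and Markov's inequality. The second and third fail with probabilities at most $27648/r$ and $3/r$, by (12) and Chebyshev's inequality. The fourth fails with probability at most $1/10$. So all four hold with probability at least $1/4$.

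On this event, (11) gives $\Phi(z^+)\le\tau/2$, because $\operatorname{diag}^\star(x)=3\sum_j\Theta_j\succeq3\Theta_1$.

To check admissibility, let $P=\sum_j\langle g_j,u_j\rangle$ and note that $\langle z,x\rangle=3\sum_j\|u_j\|^2$. The second and third conditions give
$$P\ge\frac{\alpha r\tau}{16\eta},\qquad P^2\le4r\tau\langle z,x\rangle.\tag{13}$$
Hence $\alpha P\le64\eta\langle z,x\rangle$. By the Cauchy-Schwarz inequality and the optimality conditions for (4),
$$\begin{aligned}\langle Z^+-B,UU^T\rangle&=3\sum_ju_j^TSu_j+\sum_iz_ix_i^2\\&\le9r\sum_ju_j^T(S+\Theta_j)u_j\\&=9r\alpha P\le576r\eta\langle z,x\rangle.\end{aligned}$$
So $U$ is admissible, with slack at least $24r\eta\langle z,x\rangle$. By (13), this slack is at least $e^{-O(\ell)}$.

**Inexact solves** Run the actual algorithm with the same $\alpha$ and $h_j$. On the good event, all the exact vectors have norm at most $e^{O(\ell)}$. We have $\|R\|\le1$, and the solution of (4) is $(\alpha/\eta)$-Lipschitz in $g_j$. By (2), for any prescribed constant $c'$, a large enough $c_2$ makes each computed $u_j$ accurate to within $e^{-c'\ell}$.

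Within unit distance of the exact vectors, $x$ and both sides of the admissibility inequality are $e^{O(\ell)}$-Lipschitz functions of the $u_j$. Also $\operatorname{tr}(R_x^q)$ is $(nq/\eta)$-Lipschitz in $x\ge0$. These bounds and the slack do not depend on $c_2$. For $c_2$ large enough, the computed $U$ is therefore admissible and satisfies $\Phi(z^+)\le3\tau/4$. ∎

## C. Additional proofs for Section 5

*Proof of Lemma 5.1.* We first estimate the diagonal, as in Bekas et al. (2007). For a uniformly random sign vector $\omega$, the variable $\omega_i(C\omega)_i$ lies in $[0,2C_{ii}]$ and has mean $C_{ii}$. Let $d$ be four times the average of $O(\log n)$ independent copies of $\omega\circ(C\omega)$. By Hoeffding's inequality, with probability at least $0.995$,
$$\sum_j|C_{ij}|\le2C_{ii}\le d_i\le6C_{ii}\quad\text{for all }i.$$
Set $s=|d|$, and rescale so that $s=1$.

Row $i$ of $C$, divided by $d_i$, lies in the $\ell_1$ unit ball. It is therefore the mean of some distribution $p_i$ on $\{\pm e_1,\dots,\pm e_n\}$. We maintain distributions $\hat p_i$ on the same set, initially uniform. Let row $i$ of $\tilde C$ be $d_i$ times the mean of $\hat p_i$, and put
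$$E=C-\tilde C,\qquad B=E^TD^{-1}E.$$
Then $B\succeq0$ and $\|B\|\le\operatorname{tr}(B)\le\sum_i(2d_i)^2/d_i=4$. A product with $B$ costs two queries to $C$.

Apply Theorem 4.1 to $B$ with the trivial approximation $\hat B=0$, accuracy $1/2$, $\lambda=4$ and $\zeta=\delta^2/(200\log(2n))$. With $O(\log^5(n/\delta))$ queries, we obtain $z$ and $V$ such that
$$Z\succeq B,\qquad\langle B,VV^T\rangle\ge|z|/2-\delta^2/4.$$

**If $|z|>\delta^2$, update and repeat.** Compute the rows $a_i$ of $D^{-1}EV$, using one query per column of $V$. They satisfy $\sum_id_i\|a_i\|^2=\langle B,VV^T\rangle\ge\delta^2/4$.

Let $v_j$ be the rows of $V$, and define $f_i(\pm e_j)=\pm\langle a_i,v_j\rangle$. Then
$$|f_i|\le\|a_i\|,\qquad\mathbb E_{p_i}f_i-\mathbb E_{\hat p_i}f_i=\|a_i\|^2.$$
Replace $\hat p_i$ by the distribution proportional to $\hat p_ie^{f_i}$. By Hoeffding's lemma, the relative entropy $\mathrm{KL}(p_i\|\hat p_i)$ decreases by
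$$\mathbb E_{p_i}f_i-\log\mathbb E_{\hat p_i}e^{f_i}\ge\|a_i\|^2/2.$$

The nonnegative quantity $\sum_id_i\,\mathrm{KL}(p_i\|\hat p_i)$ starts at no more than $\log(2n)$, and each update reduces it by at least $\delta^2/8$. So, unless a call to Theorem 4.1 fails, there are at most $9\delta^{-2}\log(2n)$ calls. We abort if this number is exceeded. The probability that some call fails is at most $0.045$.

**If $|z|\le\delta^2$, stop.** Return $\hat C=(\tilde C+\tilde C^T)/2$ and $\mu=(d+z/\delta^2)/2$, so that $|\mu|\le1$. For every vector $u$,
$$|u^T(C-\hat C)u|=|u^TEu|\le(u^TDu)^{1/2}(u^TBu)^{1/2}\le\tfrac12u^T(\delta D+\delta^{-1}Z)u=\delta\,u^T\operatorname{diag}^\star(\mu)u.$$
The total failure probability is at most $0.05$, and the total number of queries is $O(\delta^{-2}\log^6(n/\delta))$. ∎
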